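# The strength of lifted k-integer knapsack inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the convex hull of an integer knapsack set, with $n$ nonnegative integer variables and no upper bounds, is approximated by lifting the facets of its restrictions to $k$ variables. The worst-case ratio is $1+\Theta(1/k)$. For $12<k\le n$, at most $(8n)^k$ facets, lifted sequentially in any order or with one explicit superadditive function, give ratio at most $1+12/(k-12)$, whatever the data. All possible liftings together can leave a ratio $1+\Omega(1/k)$, and can fail to close any part of the linear gap. For $n\ge k^2$, no family of $n^{o(k)}$ valid inequalities of any kind guarantees ratio $1+O(1/k)$. The upper bound on the ratio extends, with a larger constant, to knapsack sets with one continuous variable.

## 1 Introduction

Lifting turns a facet of a small restriction of an integer set into a valid inequality for the whole set. It goes back to Gomory (1969). Superadditive functions make it independent of the order of the variables (Wolsey 1977, Gu, Nemhauser & Savelsbergh 2000, Atamtürk 2004), and new functions of this kind are still being found (Prasad, Vitercik, Balcan & Sandholm 2025). For general integer knapsacks, Atamtürk (2003) lifted from restrictions with one integer variable, and Agra & Constantino (2003, 2007) lifted from restrictions with two. In the pure integer tests of their 2003 report, the lifted 2-integer facets removed at least 98.7% of the linear gap in every instance. This raises the question of how much of the convex hull can always be recovered from small restrictions, and how small they can be.

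Let $N=\{1,\dots,n\}$, and let $a_j$, $j\in N$, and $D$ be positive integers with $a_j\le D$. We study the sets
$$Y=\{y\in\mathbb N_0^N: ay\le D\}\quad\text{and}\quad X=\{(y,s)\in\mathbb N_0^N\times\mathbb R_+: ay\le D+s\}.$$
Write $P=conv(Y)$. The *ratio* of a relaxation $Q$, with $P\subseteq Q\subseteq\mathbb R_+^N$, is
$$\rho(Q)=\inf\{\rho: Q\subseteq\rho P\}=\sup_{c\ge0,\ c\ne0}\frac{\sup\{cy:y\in Q\}}{\max\{cy:y\in Y\}}.$$
Let $L_k$ be the linear relaxation of $Y$ together with all liftings of all nontrivial facets of the restrictions in which all but at most $k$ variables are set to zero. Let $\rho_k$ be the supremum of $\rho(L_k)$ over all $n$, $a$ and $D$.

**Theorem 1.1** *For every $k>12$,*
$$1+\frac1{120k+495}\ \le\ \rho_k\ \le\ 1+\frac{12}{k-12}.$$
*The lower bound holds for every $k\ge1$.*

The upper bound needs only one simple lifting of each of at most $(8n)^k$ facets, while the lower bound allows every lifting. So better lifting functions cannot change the order of convergence. We also show that no other class of cutting planes achieves this order with substantially fewer inequalities. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, ratio $1+\varepsilon$ requires $n^{\Theta(1/\varepsilon)}$ inequalities in the worst case, and lifted facets attain this bound.

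The constants are not optimized. The linear relaxation already has ratio at most 2, so the upper bound is informative only for $k>24$. In particular, we do not determine $\rho_2$.

Worst-case ratios have been used to compare classes of inequalities by Goemans (1995) and, for corner polyhedra, by Averkov, Basu & Paat (2018). We know of no earlier bound on the rate of convergence of $\rho_k$. The closest results concern approximate formulations. With additional variables, knapsack problems have linear programs of polynomial size and ratio $1+\varepsilon$ (Bienstock 2008, Pritchard 2010). Eisenbrand, Fiorini, Rohwedder & Wei (2026) obtain such formulations for Gomory closures of 0–1 packing problems. Bienstock & McClosky (2012) asked whether the additional variables can be avoided for the 0–1 knapsack polytope, and Faenza & Sanità (2015) proved that they cannot. For general integer variables our results give the opposite answer, with the optimal order of the exponent.

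Section 2 defines the liftings we use. Section 3 shows that efficient knapsack solutions can be rebuilt from $k$ items with average loss $O(1/k)$. The upper bound of Theorem 1.1 is proved in Section 4 and the lower bound in Section 5. Section 6 compares lifted facets with arbitrary valid inequalities, and Section 7 treats the set $X$. Two elementary proofs are left to the Appendix.

## 2 Liftings and superadditive functions

For $\emptyset\ne S\subseteq N$ let $Y_S=\{y\in\mathbb N_0^S:\sum_{j\in S}a_jy_j\le D\}$. Points of $\mathbb R^S$ are identified with points of $\mathbb R^N$ that vanish outside $S$, and $e_j$ denotes a unit vector. The polytope $conv(Y_S)$ is full-dimensional and down-monotone. Apart from $y_j\ge0$, its facets can therefore be written as
$$\sum_{j\in S}\alpha_jy_j\le1,\qquad \alpha\ge0. \tag{2.1}$$
We call these facets *nontrivial*. If $|S|\le k$ we call (2.1) a *$k$-integer facet*. A *lifting* of (2.1) is an inequality $\pi y\le1$ that is valid for $Y$ and has $\pi_j=\alpha_j$ for $j\in S$.

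For a nonnegative vector $\alpha$ indexed by $S$ and for $z\ge0$, define
$$f_\alpha(z)=\max\Big\{\sum_{j\in S}\alpha_j\xi_j:\ \sum_{j\in S}a_j\xi_j\le z,\ \xi\in\mathbb N_0^S\Big\}.$$
The lifting function of (2.1) is $\phi(z)=1-f_\alpha(D-z)$. A *superadditive valid lifting function* is a superadditive function $\psi$ on $[0,D]$ with $\psi\le\phi$. Using $f_\alpha$ itself for lifting is a form of the fill-in idea of Gomory & Johnson (1972).

**Definition 2.1** *A lifting $\pi y\le1$ of (2.1) is adequate if $\pi_j\ge f_\alpha(a_j)$ for all $j\in N$.*

This is a weak requirement, as the next result shows.

**Proposition 2.2** *Let (2.1) be a nontrivial facet of $conv(Y_S)$.*

*(i) $f_\alpha$ is a superadditive valid lifting function, and $\sum_{j\in N}f_\alpha(a_j)y_j\le1$ is an adequate lifting.*

*(ii) Every lifting in which no coefficient can be increased is adequate. This includes exact sequential lifting in any order.*

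*(iii) Every superadditive valid lifting function that is not dominated by another one is at least $f_\alpha$.*

The proof is in the Appendix.

## 3 Results on efficient knapsack solutions

In this section $\pi\in\mathbb R_+^N$ is fixed. Item $j$ has *weight* $a_j$, *profit* $\pi_j$ and *density* $\pi_j/a_j$. We write $f_S$ for $f_\alpha$ when $\alpha$ is the restriction of $\pi$ to $S$, with $f_\emptyset=0$. Thus $f_S(a_j)$ is the largest profit obtainable by replacing one copy of item $j$ with items of $S$.

**Definition 3.1** *A vector $y\in\mathbb N_0^N$ is efficient if there is no $y'\in\mathbb N_0^N$ with $ay'\le ay$ and $\pi y'>\pi y$.*

We look for a small set $S$ for which these replacements lose little. The classical tool is to group the items geometrically and keep one item per group (Lawler 1979, Karmarkar & Karp 1982, Jansen & Kraft 2018). For accuracy $\varepsilon$, this uses about $1/\varepsilon$ items at each of about $\log(1/\varepsilon)$ scales. To remove the logarithm we use a result on the continuous Frobenius problem, due to Bleichenbacher. It is proved in Lenstra & Pomerance (2019). The statement below is the case $u=1$ of the form given in Section 1 of Granville, Koukoulopoulos & Matomäki (2015).

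**Theorem 3.2 (Bleichenbacher)** *If $U$ is an open subset of $(0,1)$ with $\int_U dz/z>1$, then $1$ is a finite sum of elements of $U$, repetitions being allowed.*

**Lemma 3.3** *Let $m\ge1$ be an integer and $q=e^{1/m}$. Let $p_1,\dots,p_m$ be positive numbers with $p_{i+1}>qp_i$ for $i<m$. For every $t\ge p_m$, each of the intervals $(t,qt]$ and $(t/q,t]$ contains a nonnegative integer combination of $p_1,\dots,p_m$.*

**Proof:** Take $q'>q$ so close to $q$ that the intervals $(p_i/q',p_i)$ are disjoint. Their union lies in $(0,t)$ and has measure $m\ln q'>1$ with respect to $dz/z$. By Theorem 3.2, after scaling, $t$ is a sum of elements of these intervals. Replacing each term by the right endpoint of its interval gives a combination in $(t,q't)$. Since $q'$ can be arbitrarily close to $q$, the smallest combination exceeding $t$ is at most $qt$.

If $t/q\ge p_m$, the second claim is the first one applied to $t/q$. Otherwise $p_m\in(t/q,t]$. □

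The next lemma handles all items of small profit at once, however many scales they occupy.

**Lemma 3.4** *Let $m\ge1$ be an integer, $b>0$ and $J=\{j:0<\pi_j\le b\}$. There are sets $S,B\subseteq J$ with $|S|\le2m$ such that*

*(i) $f_S(a_j)\ge e^{-2/m}\pi_j$ for all $j\in J\setminus B$;*

*(ii) $\sum_{j\in B}\pi_jy_j\le b$ for every efficient $y$.*

**Proof:** Let $q=e^{1/m}$. Scan $J$ in order of nonincreasing density. Mark an item unless its profit lies in $[\pi_i/q,q\pi_i]$ for some item $i$ already marked. Stop when $m$ items are marked.

For each marked item $i$, put into $S$ a lightest item of $J$ among those with profit at least $\pi_i/q$. Every scanned item $j$ has $\pi_j\in[\pi_i/q,q\pi_i]$ for some marked $i$. The item chosen for $i$ has weight at most $a_j$ and profit at least $\pi_j/q^2$. So (i) holds for all scanned items. If fewer than $m$ items were marked, every item was scanned and we take $B=\emptyset$.

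Otherwise let $r$ be the density of the last marked item, and set
$$B=\{j\in J:\pi_j/a_j\le r/q\},\qquad C=\{j\in J:r/q<\pi_j/a_j\le r\}.$$
All items of $J\setminus(B\cup C)$ were scanned.

To prove (ii), suppose that $y$ is efficient and $t=\sum_{j\in B}\pi_jy_j>b$. The items of $B$ in $y$ have total weight at least $qt/r$. By Lemma 3.3, some combination of marked items has profit in $(t,qt]$. Marked items have density at least $r$, so this combination has weight at most $qt/r$. Substituting it for the items of $B$ contradicts the efficiency of $y$.

It remains to obtain (i) on $C$ with $m$ more items. Scan $C$ in order of nondecreasing weight. Select the first item, and then each item whose profit exceeds $q$ times the profit of the last selected item. Stop after $m$ selections, and add the selected items to $S$. Every item $j$ met in this scan has $f_S(a_j)\ge\pi_j/q$.

Suppose that $j\in C$ was not met. Then $m$ items were selected, and the last one, of profit $p$ say, has weight at most $a_j$. If $\pi_j\le qp$ we are done. If not, Lemma 3.3 gives a combination of selected items with profit in $(\pi_j/q^2,\pi_j/q]$. These items have density greater than $r/q$, so the combination has weight at most $\pi_j/r\le a_j$. Hence $f_S(a_j)\ge\pi_j/q^2$. □

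The exceptional set $B$ contributes little profit, so it can be approximated less accurately. Repeating this argument gives the main result of the section.

**Theorem 3.5** *Let $x$ be a convex combination of efficient vectors $y$ with $\pi y\le1$. For every $k\ge1$ there is $S\subseteq N$ with $|S|\le k$ such that*
$$\sum_{j\in N}f_S(a_j)x_j\ \ge\ \pi x-\frac{11}k .$$

**Proof:** For $l=0,1,\dots$ define
$$b_l=e^{-4l},\qquad J_l=\{j:0<\pi_j\le b_l\},\qquad t_l=\frac k4(1-e^{-2})e^{-2l},\qquad m_l=\lfloor t_l\rfloor .$$
Let $L$ be the first index with $m_L=0$. For each $l<L$ we put two groups of items into $S$.

First, divide $(b_{l+1},b_l]$ into $2m_l$ intervals whose endpoints have ratio $e^{2/m_l}$. From each interval take a lightest item with profit in that interval, if there is one. Second, apply Lemma 3.4 with $m=m_l$ and $b=b_{l+1}$. This gives at most $2m_l$ further items and an exceptional set $B_{l+1}\subseteq J_{l+1}$. In total $|S|\le4\sum_{l\ge0}t_l=k$.

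Set $B_0=J_0$ and $B_{L+1}=\emptyset$. The inequality $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$ gives $1-e^{-2/m}\le2/(m+1)$. Therefore, for $l<L$,
$$\pi_j-f_S(a_j)\le\frac{2\pi_j}{t_l}\qquad\text{for all } j\in J_l\setminus B_{l+1}. \tag{3.1}$$
This also holds for $l=L$, because $t_L<1$. Moreover $\sum_{j\in B_l}\pi_jx_j\le b_l$. For $l=0$ this follows from $\pi x\le1$, and for $1\le l\le L$ from Lemma 3.4 (ii).

Every item with $\pi_jx_j>0$ belongs to $B_0$, and hence to $B_l\setminus B_{l+1}$ for some $l\le L$. By (3.1),
$$\pi x-\sum_{j\in N}f_S(a_j)x_j\ \le\ \sum_{l\ge0}\frac{2b_l}{t_l}=\frac{8}{k(1-e^{-2})^2}<\frac{11}k. \qquad\square$$

## 4 Lifting the k-integer knapsack inequalities

The following theorem contains the upper bound of Theorem 1.1. The case $k>n$ needs no proof, since then $L_k=P$.

**Theorem 4.1** *Let $12<k\le n$. There is a family $\mathcal F$ of at most $(8n)^k$ $k$-integer facets with the following property. If $Q$ is defined by $y\ge0$ and an arbitrary adequate lifting of each member of $\mathcal F$, then*
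$$\Big(1-\frac{12}k\Big)Q\subseteq P\subseteq Q .$$

**Proof:** Consider all pairs $(S,g)$ such that $|S|=k$, the inequality $\sum_{j\in S}g_jy_j\le1$ is valid for $Y_S$, and
$$g_j\in\Big\{\frac{i\,a_j}{kD}: i=0,\dots,2k-1\Big\}\qquad\text{for all } j\in S .$$
For each pair, take a basic optimal solution of the dual of $\max\{gy:y\in conv(Y_S)\}$. It gives at most $k$ nontrivial facets $\alpha^iy\le1$ of $conv(Y_S)$ and multipliers $\lambda_i\ge0$ with
$$g\le\sum_i\lambda_i\alpha^i,\qquad \sum_i\lambda_i\le1. \tag{4.1}$$
Let $\mathcal F$ consist of all these facets. Then
$$|\mathcal F|\le k\binom nk(2k)^k\le k(2en)^k\le(8n)^k .$$

Clearly $P\subseteq Q$. Write a nonzero point of $Q$ as $\mu x$, where $\mu>0$ and $x$ lies on a nontrivial facet $\pi y\le1$ of $P$. It suffices to show that $\mu(1-12/k)\le1$.

The point $x$ is a convex combination of points $y\in Y$ with $\pi y=1$. These points are efficient for $\pi$, since $ay'\le ay$ implies $y'\in Y$ for every $y'\in\mathbb N_0^N$. Theorem 3.5 gives a set $S$, which we enlarge to $k$ elements, and vectors $\xi^j\in\mathbb N_0^S$ with
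$$a\xi^j\le a_j\quad(j\in N),\qquad \sum_{j\in N}(\pi\xi^j)x_j\ge1-\frac{11}k .$$

For $j\in S$, let $g_j$ be $\pi_j$ rounded down to a multiple of $a_j/(kD)$. Since $\pi_j\le1/\lfloor D/a_j\rfloor<2a_j/D$, the pair $(S,g)$ is one of those considered above. Also $g\xi^j\ge\pi\xi^j-a_j/(kD)$. As $ax\le D$, we obtain
$$\sum_{j\in N}(g\xi^j)x_j\ge1-\frac{12}k .$$
On the other hand, (4.1) gives $g\xi^j\le\sum_i\lambda_if_{\alpha^i}(a_j)$. Since $\mu x$ satisfies an adequate lifting of each $\alpha^iy\le1$,
$$\mu\sum_{j\in N}(g\xi^j)x_j\le\sum_i\lambda_i\sum_{j\in N}f_{\alpha^i}(a_j)\,\mu x_j\le1 .$$
The last two inequalities give the claim. □

**Remark 4.2** *For fixed $k$, the vertices and facets of each $conv(Y_S)$ can be listed in polynomial time (Hayes & Larman 1983, Hartmann 1989), and $f_\alpha$ can be evaluated in polynomial time (Lenstra 1983). So all $k$-integer facets can be generated and lifted adequately in polynomial time.*

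## 5 A lower bound for all liftings

A simultaneous lifting may choose the coefficients outside $S$ freely, subject only to validity. A lower bound must therefore exclude every strong inequality whose restriction to some $k$ variables is a facet. We construct a knapsack set in which the coefficients of a strong inequality can only be determined by a long chain of tight points.

Let $h\ge3$. There are two *small* items $u,v$ and $2h$ *large* items $i=1-h,\dots,h$. Their weights and the capacity are
$$w_u=2h,\qquad w_v=2h+1,\qquad w_i=8h+2+i,\qquad W=20h+5 .$$
Let $Y^h$ be the set of nonnegative integer vectors with $wy\le W$. The large weights lie between $7h+3$ and $9h+2$. Hence a point of $Y^h$ contains at most two large items, counted with multiplicity. If it contains two, one or no large items, then it contains at most $2$, $6$ or $10$ small items, respectively.

The following points have weight exactly $W$:
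$$\begin{aligned}
E_i&=e_i+e_{-i}+e_u+e_v, && i=0,\dots,h-1,\\
F_i&=e_i+e_{1-i}+2e_u, && i=1,\dots,h,\\
G&=2e_h+e_v,\\
T&=5e_u+5e_v.
\end{aligned}$$
We use their convex combination
$$\bar x=\frac1{11}T+\frac{10}{11(2h+1)}\Big(G+\sum_{i=0}^{h-1}E_i+\sum_{i=1}^hF_i\Big).$$
Given an inequality $\pi y\le1$, write $\sigma(y)=1-\pi y$ for its slack at $y$. The slack at $\bar x$ controls the coefficients of the small items.

**Lemma 5.1** *If $\pi y\le1$ is valid for $Y^h$, then $|\pi_j-w_j/W|\le\frac43\sigma(\bar x)$ for $j\in\{u,v\}$.*

The proof is in the Appendix. The next proof replaces the coefficients on a small set by simpler numbers that satisfy the same equations. It is in the spirit of rectification arguments in additive number theory (Bilu, Lev & Ruzsa 1998).

**Proposition 5.2** *Let $k\ge1$ and $h=2k+8$. Every lifting $\pi y\le1$ of a $k$-integer facet of $Y^h$ satisfies $\sigma(\bar x)\ge3/(8W)$.*

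**Proof:** Suppose that $\sigma(\bar x)<3/(8W)$ and that the restriction of $\pi y\le1$ to $S$ is a facet of $conv(Y^h_S)$, where $|S|\le k$. Call $y\in Y^h_S$ *tight* if $\pi y=1$, and put $t_j=10\pi_j$.

We have $w_u/W=\frac1{10}-\frac1{2W}$ and $w_v/W=\frac1{10}+\frac1{2W}$. Lemma 5.1 therefore gives
$$1-\frac{10}W<t_u<1<t_v<1+\frac{10}W. \tag{5.1}$$
Let $\eta=20/W$, so that $(k+4)\eta\le1/2$. Consider a tight point $y$ with $\ell$ small items. By (5.1),
$$\Big|\sum_{i\text{ large}}t_iy_i-(10-\ell)\Big|<\begin{cases}5\eta&\text{if $y$ has no large item,}\\3\eta&\text{if $y$ has one large item,}\\ \eta&\text{if $y$ has two large items.}\end{cases} \tag{5.2}$$

Let $\|t\|$ be the distance from $t$ to the nearest integer. Among the $k+1$ intervals $[r\eta,(r+1)\eta)$, $r=3,\dots,k+3$, one contains no value $\|t_i\|$ with $i\in S$. Denote it by $[\theta,\theta+\eta)$. Then $3\eta\le\theta$ and $\theta+\eta\le1/2$. Set $R_u=R_v=1$ and, for each large item $i\in S$,
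$$R_i=\begin{cases}\text{the integer nearest to }t_i&\text{if }\|t_i\|<\theta,\\ \lfloor t_i\rfloor+\frac12&\text{otherwise.}\end{cases}$$
We claim that every tight point satisfies $\sum_{j\in S}R_jy_j=10$.

*Case of no large item.* Since $5\eta<1$, (5.2) gives $\ell=10$.

*Case of one large item $i$.* By (5.2), $|t_i-(10-\ell)|<\theta$. So $R_i=10-\ell$.

*Case of two large items $i,j$, possibly equal.* Suppose first that one of them, say $i$, has $\|t_i\|<\theta$. By (5.2), $t_j$ is at distance less than $\theta+\eta$ from the integer $10-\ell-R_i$. By the choice of $\theta$, this distance is less than $\theta$. So $R_j=10-\ell-R_i$.

Otherwise the fractional parts of $t_i$ and $t_j$ both lie in $[\theta,1-\theta]$. Their sum lies in $[2\theta,2-2\theta]$ and is within $\eta$ of the integer $10-\ell-\lfloor t_i\rfloor-\lfloor t_j\rfloor$. This integer must be $1$, and again $R_i+R_j=10-\ell$. The claim is proved.

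The tight points span $\mathbb R^S$, because their convex hull is a facet whose hyperplane misses the origin. They satisfy both $ty=10$ and $Ry=10$, so $t_j=R_j$ for all $j\in S$. By (5.1), neither $u$ nor $v$ belongs to $S$. Thus a tight point consists of at most two large items.

However, $2e_i+e_v\in Y^h$ for each large item $i$, and $\pi_v>0$. So $\pi_i<1/2$ for every large item, and there is no tight point. This is a contradiction. □

The next theorem completes the proof of Theorem 1.1. It also shows that no positive percentage of the linear gap is guaranteed to be closed, for any fixed $k$.

**Theorem 5.3** *For every $k\ge1$ there are an integer knapsack set with $4k+18$ variables and $D=120k+496$, and an objective $c\ge0$, such that*
$$\max_{y\in L_k}cy=\max\{cy:ay\le D,\ y\ge0\}=\Big(1+\frac1{120k+495}\Big)\max_{y\in Y}cy .$$

**Proof:** Take $h=2k+8$, $a=3w$, $D=3W+1$ and $c=w$. Then $Y=Y^h$ and $3W=120k+495$. The integer optimum is $W$ and the linear optimum is $W+1/3$.

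The point $(1+\frac1{3W})\bar x$ is optimal for the linear relaxation. Since $(1+\frac1{3W})(1-\frac3{8W})<1$, Proposition 5.2 shows that it belongs to $L_k$. □

## 6 Comparison with arbitrary valid inequalities

We now show that the number of inequalities in Theorem 4.1 has the right order of exponent, even if they are not required to come from lifting. As in Faenza & Sanità (2015), we construct many points outside $P$ such that one valid inequality cuts off only a few of them.

**Theorem 6.1** *Let $k\ge1$ and $n\ge28k$. There is an integer knapsack set with $n$ variables for which every relaxation $Q$ defined by $y\ge0$ and fewer than $(n/(16k))^{k/2}$ valid inequalities has*
$$\rho(Q)\ge1+\frac1{1400k}.$$

**Proof:** Let $h=3k+2$, so that $W=60k+45\le105k$. Let
$$M=\Big\lfloor\frac{n-6k-6}{2k}\Big\rfloor\ge\frac n{2k}-7\ge\frac n{4k}.$$
Start with the $6k+6$ items of $Y^h$, with weights $a=Mw$ and capacity $D=MW$. For $l=1,\dots,k$ and $t=0,\dots,M-1$, add two large items $(l,t)^+$ and $(l,t)^-$, of weights
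$$Mw_{3l}-t\qquad\text{and}\qquad Mw_{-3l}-(M-1-t).$$
We say that they have *indices* $3l$ and $-3l$, *nominal weights* $w_{3l}$ and $w_{-3l}$, and *discounts* $t$ and $M-1-t$. An original item $j$ has nominal weight $w_j$ and no discount. Add items of weight $D$, which play no further role, to reach $n$ variables.

For $\tau\in\{0,\dots,M-1\}^k$, let $N_\tau$ consist of the original items and the items $(l,\tau_l)^\pm$, $l=1,\dots,k$.

*Step 1. Every $y\in Y$ supported on $N_\tau$ has nominal weight at most $W$.*

Each large item weighs more than $M(7h+2)$, so $y$ contains at most two of them. Its total discount is therefore less than $2M$. Suppose that its nominal weight exceeds $W$. Then the nominal weight is $W+1$ and the total discount is at least $M$. So $y$ contains two of the added large items. They do not form a pair $(l,\tau_l)^\pm$, whose total discount is $M-1$. Hence the sum $i+j$ of their indices is a nonzero multiple of $3$.

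Let $\ell=y_u+y_v$. From $2h\ell\le W+1-2(7h+3)$ we get $\ell\le3$. The equation for the nominal weight reads
$$i+j+y_v-2=2h(2-\ell).$$
The left side has absolute value at most $6k+2<2h$. Thus $\ell=2$ and $i+j=2-y_v\in\{0,1,2\}$, a contradiction.

*Step 2. The points to be cut off.* Let $\varepsilon=1/(1400k)$ and define
$$H_{l,t}=e_{(l,t)^+}+e_{(l,t)^-}+e_u+e_v\in Y,\qquad x^\tau=\frac12\bar x+\frac1{2k}\sum_{l=1}^kH_{l,\tau_l}\in P .$$
The point $x^\tau$ is supported on $N_\tau$ and has nominal weight $W$. By Step 1, any relaxation containing $(1+\varepsilon)x^\tau$ has ratio at least $1+\varepsilon$.

*Step 3. A valid inequality cuts off at most $2^kM^{k/2}$ of the points $(1+\varepsilon)x^\tau$.*

Suppose that it cuts off one of them. Since $0$ and $x^\tau$ lie in $P$, its right-hand side is positive, and we write it as $\pi y\le1$. For every $\tau$ whose point is cut off we have $\sigma(x^\tau)<\varepsilon$, and so
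$$\sigma(\bar x)<2\varepsilon,\qquad\frac1k\sum_{l=1}^k\sigma(H_{l,\tau_l})<2\varepsilon. \tag{6.1}$$
Lemma 5.1 and $1/W\ge40\varepsilon/3$ give
$$\pi_v-\pi_u>\frac1W-\frac{16\varepsilon}3\ge8\varepsilon .$$

For $t>t'$, the two points
$$e_{(l,t)^+}+e_{(l,t')^-}+2e_v\qquad\text{and}\qquad e_{(l,t')^+}+e_{(l,t)^-}+e_u+e_v$$
belong to $Y$. Indeed, the first has nominal weight $W+1$ and discount at least $M$, and the second has nominal weight $W$. Their sum is $H_{l,t}+H_{l,t'}+e_v-e_u$. It follows that
$$\sigma(H_{l,t})+\sigma(H_{l,t'})\ge\pi_v-\pi_u>8\varepsilon .$$

So for each $l$ at most one value $t$ has $\sigma(H_{l,t})<4\varepsilon$. By (6.1), $\tau_l$ equals this value for at least half of the indices $l$. There are at most $2^k$ choices for the set of those indices, and at most $M^{k/2}$ choices for the other coordinates of $\tau$. This proves Step 3.

Cutting off all $M^k$ points thus requires at least $(M/4)^{k/2}\ge(n/(16k))^{k/2}$ inequalities. □

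**Corollary 6.2** *Let $0<\varepsilon\le1/3000$ and $n\ge\varepsilon^{-2}$. In the worst case over integer knapsack sets with $n$ variables, a relaxation in the original variables with ratio at most $1+\varepsilon$ requires $n^{\Theta(1/\varepsilon)}$ inequalities. This bound is attained by liftings of $O(1/\varepsilon)$-integer facets.*

**Proof:** For the upper bound use Theorem 4.1 with $k=\lceil12/\varepsilon\rceil+12$. For the lower bound use Theorem 6.1 with $k=\lfloor1/(1500\varepsilon)\rfloor$, noting that $1/(1400k)>\varepsilon$ and $n/(16k)\ge\sqrt n$. □

**Remark 6.3** No polynomial bound of this kind holds for two knapsack constraints. Take items $i=\pm1,\dots,\pm m$, with weights $m+1+i$ in the first constraint and $m+1-i$ in the second, and both capacities $2m+2$. The nonzero feasible points are $e_i$ and $e_i+e_{-i}$.

For a sign vector $\tau$, the inequality $\sum_{i=1}^my_{\tau_ii}\le1$ is valid. So a relaxation of ratio less than $3/2$ must cut off the point $\frac3{2m}\sum_{i=1}^me_{\tau_ii}$. It suffices to consider valid inequalities $\pi y\le1$ with $\pi\ge0$, and these have $\pi_i+\pi_{-i}\le1$. By Hoeffding's inequality, each cuts off at most a fraction $e^{-m/18}$ of the $2^m$ points. Hence at least $e^{m/18}$ inequalities are needed.

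## 7 Lifting the k-integer continuous knapsack inequalities

Let $X_S$ be obtained from $X$ by setting $y_j=0$ for $j\notin S$. The polyhedron $conv(X_S)$ is down-monotone in $y$. It contains the origin and the points $(e_j,0)$, and it has the recession directions $(0,1)$ and $(e_j,a_j)$, $j\in S$. Apart from the nonnegativity constraints, its facets therefore have the form
$$\sum_{j\in S}\alpha_jy_j\le1+\beta s,\qquad 0\le\alpha_j\le\beta a_j. \tag{7.1}$$
A lifting of (7.1) is an inequality $\pi y\le1+\beta s$, valid for $X$, with $\pi_j=\alpha_j$ on $S$. As before, it is *adequate* if $\pi_j\ge f_\alpha(a_j)$ for all $j$.

The substitution argument in the proof of Proposition 2.2 leaves $s$ unchanged and applies here too. It shows that the coefficients $f_\alpha(a_j)$ define a lifting, and that exact sequential lifting in any order is adequate.

**Theorem 7.1** *Let $k>22$. Let $Q$ be the linear relaxation of $X$ together with an arbitrary adequate lifting of each facet (7.1) with $|S|\le k$. Then*
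$$\Big(1-\frac{22}k\Big)Q\subseteq conv(X)\subseteq Q .$$

**Proof:** Since $conv(X)$ contains the origin, we need only consider points of $Q\setminus conv(X)$. Write such a point as $\mu(x,t)$, where $\mu>1$ and $(x,t)$ lies on a facet $\pi y\le1+\beta s$ of $conv(X)$. Then $(x,t)$ is a convex combination of points $(y,s)\in X$ on this facet. Each such $y$ is efficient for $\pi$, because $ay'\le ay$ implies $(y',s)\in X$ for every $y'\in\mathbb N_0^N$.

We show that $\pi y\le2$ for these points. Let $y_j\ge1$, and suppose that $ay-a_j\ge D$. Then both points $(y,s)\pm(e_j,a_j)$ lie in $X$, so $\pi_j=\beta a_j$. Validity at $(re_j,ra_j-D)$, with $r=\lceil D/a_j\rceil$, gives $\beta D\le1$. Since $\pi\le\beta a$ and $\mu(x,t)$ satisfies the knapsack constraint,
$$\mu=\mu(\pi x-\beta t)\le\beta\mu(ax-t)\le\beta D\le1,$$
a contradiction. Hence $(y-e_j,0)$ and $(e_j,0)$ both lie in $X$, and $\pi y\le2$.

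Apply Theorem 3.5 to the profits $\pi/2$. We obtain a set $S$, which we may take nonempty, with $|S|\le k$, and vectors $\xi^j\in\mathbb N_0^S$ with $a\xi^j\le a_j$, such that $x'=\sum_jx_j\xi^j$ satisfies $\pi x'\ge\pi x-22/k$.

For every facet $\alpha y\le1+\beta's$ of $conv(X_S)$, adequacy gives
$$\alpha(\mu x')\le\sum_{j\in N}f_\alpha(a_j)\,\mu x_j\le1+\beta'\mu t .$$
So $\mu(x',t)\in conv(X_S)\subseteq conv(X)$. Therefore $1\ge\mu(\pi x'-\beta t)\ge\mu(1-22/k)$. □

For $X$ we have only this upper bound. Proposition 5.2 does not cover the additional facets that the continuous variable creates.

## 8 Appendix

**Proof of Proposition 2.2.** We first describe the substitution argument. Let $\xi^j$ attain $f_\alpha(a_j)$. Replacing each copy of item $j$ in a feasible point by $\xi^j$ preserves feasibility. Hence, in any valid inequality with coefficients $\alpha$ on $S$, the coefficient of $y_j$ can be replaced by $f_\alpha(a_j)$ without losing validity.

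For $j\in S$ we have $f_\alpha(a_j)\ge\alpha_j$. The facet (2.1) contains a point with $y_j>0$, so $\alpha_j$ cannot be increased. Thus $f_\alpha(a_j)=\alpha_j$ for $j\in S$.

(i) Adding optimal solutions shows that $f_\alpha$ is superadditive. In particular $f_\alpha(z)+f_\alpha(D-z)\le f_\alpha(D)=1$, which means $f_\alpha\le\phi$. For $y\in Y$ the point $\sum_jy_j\xi^j$ lies in $Y_S$, so $\sum_jf_\alpha(a_j)y_j\le1$.

(ii) By the substitution argument, a coefficient smaller than $f_\alpha(a_j)$ can be increased. In exact sequential lifting no coefficient can be increased, even in the restriction in which it was computed.

(iii) Let $\psi$ be non-dominated. Superadditivity gives $\psi(0)\le0$. Raising $\psi(0)$ to $0$ preserves superadditivity and validity, so $\psi(0)=0$. Define
$$\chi(z)=\sup\{\psi(t)+f_\alpha(z-t):0\le t\le z\}.$$
For $0\le t\le z\le D$, superadditivity of $f_\alpha$ gives
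$$\psi(t)+f_\alpha(z-t)\le1-f_\alpha(D-t)+f_\alpha(z-t)\le1-f_\alpha(D-z),$$
so $\chi\le\phi$. The function $\chi$ is superadditive because $\psi$ and $f_\alpha$ are. Taking $t=z$ and $t=0$ shows that $\chi\ge\psi$ and $\chi\ge f_\alpha$. Hence $\psi=\chi\ge f_\alpha$. □

**Proof of Lemma 5.1.** Let $\delta=\pi-w/W$. For a point $y\in Y^h$ of weight $W$ we have $\sigma(y)=-\delta y\ge0$. Let $\Sigma$ be the sum of the slacks at the $2h+1$ points $E_i$, $F_i$ and $G$.

Since $F_i-E_{i-1}=e_i-e_{i-1}+e_u-e_v$, we have
$$2\sum_{i=1}^h(F_i-E_{i-1})+E_0-G=(2h+1)e_u-2he_v .$$
Each point occurs on the left with a coefficient of absolute value at most $2$. So $Z=(2h+1)\delta_u-2h\delta_v$ satisfies $|Z|\le2\Sigma$. Also $\delta_u+\delta_v=-\sigma(T)/5$. From
$$(4h+1)\delta_u=Z+2h(\delta_u+\delta_v),\qquad(4h+1)\delta_v=-Z+(2h+1)(\delta_u+\delta_v),$$
we obtain, for $j\in\{u,v\}$,
$$(4h+1)|\delta_j|\le2\Sigma+\frac{2h+1}5\sigma(T)=\frac{11(2h+1)}5\sigma(\bar x).$$
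Finally, $(22h+11)/(20h+5)\le4/3$. □
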